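# The value of the known minimum in subinterval selection: nearly sharp bounds for log-concave problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection rules such as the RejectIndex rule use the global minimum value $f^*$, which is rarely available. We determine, up to an iterated logarithm, the largest average saving that $b$ binary digits of $f^*$ can bring when the function values and interval bounds have a known, jointly log-concave distribution. The objective functions need not be convex, and the dimension is arbitrary. Every method that is given $b$ digits of the position of $f^*$ in a known interval can be turned, by restarts alone, into one that is given none. The new method reaches the same accuracy with at most $Cb\log^* b$ times the expected number of evaluation steps, where $C$ is an absolute constant. The RejectIndex rule shows that a factor of order $b$ is necessary, and that a factor of order $2^b/b$ can be necessary without log-concavity. For problems with finitely many parameters, and for Gaussian problems with a small ball estimate, a corresponding bound in probability holds even if $f^*$ is given exactly. We count the evaluations needed to find a good point, not the work of choosing the restarts or of verifying the result.

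**Keywords:** Global optimization, interval methods, interval selection, average case complexity, log-concave distributions

## 1. Introduction

Let $X\subset\mathbb R^n$ be a box and $f$ a continuous function on it. We look for a point whose function value is close to

$$f^*=\min_{x\in X}f(x). \tag{1}$$

The width of an interval, or the longest edge of a box, is denoted by $w(\cdot)$.

**Definition 1.** An *inclusion function* of $f$ assigns to each box $Y\subseteq X$ an interval $F(Y)=[\underline F(Y),\overline F(Y)]$ that contains the range of $f$ on $Y$. It is *isotone* if it preserves inclusions of boxes. It has the *zero convergence property* if $w(Y)\to0$ implies $w(F(Y))\to0$.

For a real target $t$, put

$$p(t,Y)=\frac{t-\underline F(Y)}{\overline F(Y)-\underline F(Y)}.$$

Our model example is the following branch-and-bound procedure, with any fixed convention for ties and zero denominators.

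**Algorithm RI($t$)**

**Step 1** Put $X$ on the working list and set $\tilde f=\infty$.

**Step 2** Take from the list a box $Y$ with the largest value of $p(t,Y)$.

**Step 3** Bisect $Y$. Evaluate $F$ on the two halves and $f$ at their midpoints, and let $\tilde f$ be the least upper bound of $f^*$ seen so far.

**Step 4** Put the halves on the list, delete the boxes with $\underline F>\tilde f$, and return to Step 2.

The indicator $p(f^*,Y)$ is the *RejectIndex* (Casado and García, 1998). Csendes (2001) proposed it as a selection criterion and saved about 60% of the function evaluations in his tests, in which the true $f^*$ was supplied. He also showed that the basic algorithm is sensitive to the target. Too high a target may lead it to a nonoptimal point, and too low a target makes it subdivide everywhere. Later work justified the form of the criterion (Kreinovich and Csendes, 2001) and characterized the estimates of $f^*$ that ensure convergence (Csendes, 2004). These results leave a basic question open: *how much of the efficiency obtained from $f^*$ can be kept when $f^*$ is unknown?*

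The question is not confined to interval methods. Experimental gains from a known optimum, or from a known bound on it, are reported by Cassioli and Schoen (2013) and by Nguyen and Osborne (2020). Wang and Jegelka (2017) replace the unknown optimum by samples from its conditional distribution.

The closest theorem we know of is due to Hazan and Kakade (2019). For convex $f$, they recover the error bounds of the Polyak step size, which uses $f^*$, with logarithmically many restarts. Their proof relies on the convexity of $f$ and on the tolerance of that particular method to a wrong target. An arbitrary method may have no such tolerance. If it uses $b$ binary digits of $f^*$, the obvious remedy is to run all $2^b$ versions side by side.

We show that the factor $2^b$ can be reduced almost to $b$, for every method, in a broad average case setting. For this type of analysis see Wasilkowski (1992).

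**Definition 2.** A *random problem* is a countable family of real random variables $Z_i$, called *observables*, with a distinguished subfamily $(Z_i)_{i\in\mathcal U}$ of *upper bounds* such that $f^*=\inf_{i\in\mathcal U}Z_i$ is finite. The problem is *log-concave* if every finite set of observables has a log-concave joint distribution, possibly supported on an affine subspace.

Typical observables are the values of $f$ at rational points and the bounds $\underline F(Y)$, $\overline F(Y)$ on boxes with rational vertices. Two important classes are log-concave.

1. Let $f=g_0+\sum_{j=1}^d\xi_jg_j$ and $F=G_0+\sum_{j=1}^d\xi_jG_j$. Here the $g_j$ are arbitrary continuous functions with inclusion functions $G_j$, and $\xi$ is a log-concave vector with nonnegative components, for example independent uniform ones. All values and bounds are affine in $\xi$. So are derivative enclosures formed in the same way.
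2. Let $f$ be any continuous Gaussian random field, observed through its values.

**Definition 3.** In one *step*, a method makes a *query*, that is, it reads one of a prescribed collection of finite sets of observables. A *blind method* chooses each query as a Borel function of its earlier readings and of an independent random seed. If $\tilde f_k$ is the least upper bound read in the first $k$ steps, with $\tilde f_0=\infty$, the cost of reaching accuracy $\varepsilon\ge0$ is

$$T_\varepsilon=\min\{k:\ \tilde f_k\le f^*+\varepsilon\}.$$

For Algorithm RI, one iteration is one step.

**Definition 4.** An *informed method* is a family $A(t)$ of deterministic methods, jointly Borel in $t$ and the readings, which is run with $t=f^*$. It *uses $b$ bits on the bounded interval $I$* if $I$ is partitioned into $2^b$ intervals of equal length, on each of which $A(t)$ does not depend on $t$.

Randomized informed methods are covered as well, by fixing a seed that does at least as well as the average. We write $\log^*b$ for the number of times $\log_2$ must be applied to $b$ to obtain a value below 1. Thus $1\le\log^*b\le4$ for $1\le b<65536$.

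In Section 2 we prove that on log-concave problems $b$ bits save at most a factor $O(b\log^*b)$ in expected cost (Theorem 2). Under an additional assumption we also treat the exact value of $f^*$ (Theorem 3). Section 3 shows that Algorithm RI itself can save a factor of order $b$, and an exponential factor if log-concavity is dropped (Theorem 4). The blind methods we construct use the distribution of the problem, and their computations between steps are not counted.

## 2. Theoretical results

The idea is simplest when $A(f^*)$ never needs more than $N$ steps. After $N$ steps of $A(t)$, no problem that agrees with the readings and is still unsolved can have minimum $t$. This does not seem to say whether $t$ was too large or too small. However, the problems that agree with the readings form a convex set. The minima of the unsolved ones therefore form an interval, and this interval must lie on one side of $t$. So we can bisect.

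In general $A(f^*)$ sometimes runs longer, and the bisection makes errors. Most of the proof is concerned with correcting them.

Throughout this section the problem is log-concave. An informed method $A$, an accuracy $\varepsilon\ge0$ and an interval $I$ of length $R$, $0<R<\infty$, are fixed. Lebesgue measure is written $|\cdot|$.

### 2.1. The conditional distribution of the global minimum

We use the following classical facts (Prékopa, 1973; Borell, 1975). Log-concavity is preserved by affine maps, by conditioning on a convex set, and, almost surely, by conditioning on some of the coordinates. A log-concave probability satisfies $P(\lambda K+(1-\lambda)K')\ge P(K)^\lambda P(K')^{1-\lambda}$ for convex sets $K,K'$ and $0<\lambda<1$.

For each finite set $S$ of observables, fix a version $\pi_S$ of the conditional distribution of the problem given these observables. Queries depend only on the seed and on earlier readings. Hence the conditional distribution given the history of a blind method is $\pi_S$, where $S$ is the set read so far.

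Let $\nu$ be a probability on $\mathbb R$, and let $\omega\le\infty$ be the right end of its support. We say that $\nu$ has *increasing hazard* if it has a density $\rho$ on $(-\infty,\omega)$ for which

$$h(t)=\rho(t)/\nu((t,\infty))$$

is nondecreasing. An atom at $\omega$ is allowed. We take $h$ right-continuous and put $\rho=0$ on $[\omega,\infty)$. For $t<\omega$, a Borel set $W\subseteq(-\infty,t]$ and $x\ge0$, we then have

$$\nu(W)\le|W|\,h(t), \tag{2}$$

$$\nu((t+x,\infty))\le e^{-xh(t)}\,\nu((t,\infty)). \tag{3}$$

Indeed, $\rho(u)\le h(u)\le h(t)$ for $u\le t$, and $h$ is almost everywhere the derivative of $-\ln\nu((t,\infty))$.

**Assertion 1.** Almost surely, the function $G(t)=\pi_S(f^*\ge t)$ is log-concave, and the distribution of $f^*$ under $\pi_S$, conditioned on any interval of positive probability, has increasing hazard.

*Proof.* For a finite set $U\subseteq\mathcal U$, the convex sets $K_t=\{z:\min_{i\in U}z_i\ge t\}$ satisfy $\lambda K_s+(1-\lambda)K_t\subseteq K_{\lambda s+(1-\lambda)t}$. Their probabilities are therefore log-concave in $t$. As $U$ increases to $\mathcal U$, these probabilities decrease to $G(t)$.

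Thus $-\ln G$ is finite and convex to the left of the right end of the support. Its right derivative $h$ is a nondecreasing hazard there. Now condition on an interval $J$, and let $c$ be the probability to the right of $J$. The new hazard is zero to the left of $J$ and equals $hG/(G-c)$ on $J$, up to the new right end. It is again nondecreasing. □

A *test at $t$* is a run of $A(t)$ from its beginning for $N$ steps. Let $\mathcal B=\{T^A_\varepsilon>N\}$ be the event that $N$ steps are not enough with the true target.

Let $H_k$ be the history after $k$ tests, including the targets used, and let $\tilde f$ be the least upper bound in it. The search is *open* on the event

$$O_k=\{f^*\in I,\ f^*<\tilde f-\varepsilon\},$$

and *closed* otherwise. These events decrease with $k$. Put

$$\mathcal G_k=\sigma(H_k,O_0,\dots,O_k),\qquad \nu_k(W)=P(O_k,\ f^*\in W\mid\mathcal G_k).$$

On $O_k$, the measure $\nu_k$ is the distribution of $f^*$ under $\pi_S$, conditioned on $I\cap(-\infty,\tilde f-\varepsilon)$. By Assertion 1 it has an increasing hazard $h_k$, with density $\rho_k$. Outside $O_k$ we have $\nu_k=0$, and we put $\rho_k=0$.

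A blind method does not know whether the search is open. But on $O_k$ every conditional probability given $\mathcal G_k$ is a function of $H_k$. Our methods always act as though the search were open. In the analysis we regard them as stopped when it closes, since later steps do not affect $T_\varepsilon$ on $\{f^*\in I\}$.

The next statement says that a test pushes down the density at its own target.

**Assertion 2.** Let the target $t$ of test $k+1$ be drawn uniformly from a Borel set $W\subseteq I$ with $|W|>0$, chosen on the basis of $H_k$. Then, on $O_k$,

$$E[\rho_{k+1}(t)\mid\mathcal G_k]\le\frac{P(\mathcal B,\ f^*\in W\mid\mathcal G_k)}{|W|}.$$

*Proof.* All probabilities in this proof are conditional on $\mathcal G_k$. For a fixed sequence $\sigma$ of $N$ queries, let $y_\sigma$ be the vector of their answers. Let $O^\sigma$ be the event that the search would be open after reading them. Let $\nu^\sigma$ be the distribution of $f^*$ given $y_\sigma$ and $O^\sigma$, with density $\rho^\sigma$ as above. None of these objects depends on $t$.

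Let $\chi_\sigma(t,y_\sigma)$ be 1 if $A(t)$ makes the queries $\sigma$ when it receives the answers $y_\sigma$, and 0 otherwise. There are countably many $\sigma$, and for each problem and each $t$ exactly one has $\chi_\sigma=1$. For that one, $\rho_{k+1}=\mathbf 1_{O^\sigma}\rho^\sigma$. Consequently

$$\begin{aligned}
|W|\,E\rho_{k+1}(t)&=\sum_\sigma E\Big[\mathbf 1_{O^\sigma}\int_W\chi_\sigma(u,y_\sigma)\rho^\sigma(u)\,du\Big]\\
&\le\sum_\sigma E\Big[\mathbf 1_{O^\sigma}\int_W\chi_\sigma(u,y_\sigma)\,\nu^\sigma(du)\Big]\\
&=\sum_\sigma P\big(O^\sigma,\ f^*\in W,\ \chi_\sigma(f^*,y_\sigma)=1\big).
\end{aligned}$$

The events in the last sum are disjoint. On each of them $A(f^*)$ makes the queries $\sigma$ and reads no upper bound that is at most $f^*+\varepsilon$. Hence each is contained in $\mathcal B\cap\{f^*\in W\}$. □

### 2.2. Approximating the global minimum by tests

We start from any history at which the search is open, and give it the number 0. Probabilities in this subsection are conditional on $\mathcal G_0$. The run length $N$ is fixed, and $\gamma=2^{-24}$.

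Let $q_k(v)=P(\mathcal B\mid H_k,\ f^*=v)$, in a jointly Borel version. A value $v$ is *abandoned* once it is too likely to belong to a slow run:

$$D_k=\{v:\ q_j(v)>\gamma\text{ for some }0\le j\le k\}.$$

If $W$ is disjoint from $D_k$, then $P(\mathcal B,f^*\in W\mid\mathcal G_k)=\int_Wq_k\,d\nu_k\le\gamma\nu_k(W)$ on $O_k$. Assertion 2 then gives

$$E[\rho_{k+1}(t)\mid\mathcal G_k]\le\gamma\,\nu_k(W)/|W|. \tag{4}$$

At time $k$, the *size* of a set $J$ is $|J\setminus D_k|$ and its *mass* is $\nu_k(J\setminus D_k)$. Sizes never increase with time. To *test in $J$* means to draw the target uniformly from $J\setminus D_k$.

We shall build procedures that receive an interval $J$ and either *quit* or *return* a subinterval $J'$. The *loss* of a call is the mass of $J\setminus J'$ at the moment of return. It is zero if the call quits or is interrupted.

Consider a chain of calls, each applied to the interval returned by the previous one, with total expected loss at most $\theta$. Then

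$$P(\text{the mass of the part cut off so far ever exceeds }x)\le\theta/x. \tag{5}$$

To see this, let $\mathcal E$ be the event that at some return the search is open and $f^*$ is a nonabandoned point of the part just cut off. Then $P(\mathcal E)\le\theta$. At time $k$ the mass in (5) is at most $P(\mathcal E\mid\mathcal G_k)$, so (5) follows from Doob's maximal inequality.

The procedures run blocks of unreliable steps, check each block, and repeat it if necessary. This is a familiar device in computation with noise (Schulman, 1992; see also Feige et al., 1994). Here the errors need not be independent, and the check has to be derived from (2)–(4).

Define $m_0=20$ and $m_{i+1}=2^{m_i/4}$, so that $m_1=32$ and $m_2=256$. Put

$$M_i=\prod_{j=1}^im_j,\qquad\theta_i=2^{-m_i}=m_{i+1}^{-4},\qquad\tau_i=\frac12+\sum_{j=1}^i\frac1{m_j}<\frac34,$$

$$\beta_0=\tfrac12,\qquad\beta_i=m_i\beta_{i-1}-\log_2(2m_i+4).$$

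Since $\beta_i/M_i=\frac12-\sum_{j=1}^i\log_2(2m_j+4)/M_j$, and the sum is below $0.2$, we have $M_i/4\le\beta_i\le M_i/2$.

**Assertion 3.** For every $i\ge0$ there is a procedure $\Pi_i(J,L)$ with the following properties. It may be started at any time, on an interval $J\subseteq I$ of size at most $L$, where $L>0$. It quits as soon as the mass of $J$ is below $\tau_i$. Otherwise it returns a subinterval of size at most $2^{-\beta_i}L$. Conditionally on the history at its start, its expected loss is at most $\theta_i$, and its expected number of tests is at most $2(2i+1)M_i$.

*Proof.* Stopping conditions are checked at the start of each call and after each test or return, those of outer procedures first. Interrupting a call can only decrease its loss and its number of tests. Let $c_i$ denote the bound that we obtain for the expected number of tests.

1\. *The procedure $\Pi_0$.* Let $\ell$ be the size of $J$. If $\ell=0$, return $J$. Otherwise split $J$ into three consecutive intervals of size $\ell/3$, and test in the middle one, at a target $t$. If the procedure does not quit, let $x$ and $y$ be the new masses of $J\cap(-\infty,t]$ and $J\cap(t,\infty)$. Return the part with the larger mass. Its size is at most $2\ell/3\le2^{-1/2}L$.

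We have $xy\le\ell\rho(t)$, where $\rho$ is the new density. This is trivial if $y=0$ and follows from (2) otherwise. Since $x+y\ge1/2$, the loss is $\min(x,y)\le4xy\le4\ell\rho(t)$. By (4), its expectation is at most $12\gamma\le\theta_0$. We may take $c_0=1$.

2\. *A trial of $\Pi_i$, $i\ge1$.* The procedure makes trials until it returns or quits. A trial starts from $J_0=J$ and computes

$$J_r=\Pi_{i-1}\big(J_{r-1},\,2^{-(r-1)\beta_{i-1}}L\big),\qquad r=1,\dots,m_i.$$

It then carries out the check described in part 3. At any point, including during the check, the trial is *aborted* if the mass of $J\setminus J_r$ exceeds $1/m_i$, where $J_r$ is the latest interval obtained. A new trial then starts from $J$, with all readings kept. By (5), the conditional probability of an abort is at most $m_i^2\theta_{i-1}=m_i^{-2}$.

While a trial is running, the latest $J_r$ has mass at least $\tau_i-1/m_i=\tau_{i-1}\ge1/2$. In particular the calls of $\Pi_{i-1}$ never quit. The last interval $K=J_{m_i}$ has size at most $\ell=2^{-m_i\beta_{i-1}}L$.

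3\. *The check on the left of $K$.* Let $V$ be the part of $J$ to the left of $K$. For $j=1,2,\dots$ do the following.

- If $V$ has size at most $2^{-j}\ell$, set all of $V$ aside and finish.
- Otherwise remove from the right end of $V$ an interval of size $2^{-j}\ell$, set it aside, and test in it, at a target $t_j$. Let $s_j$ be the new hazard at $t_j$. Finish if $Ls_j\le\theta_i/2$.

The intervals set aside have total size at most $\ell$. When the check finishes, what remains of $V$ has mass at most $\theta_i/2$ by (2).

To count the tests, put $s_0=2/\ell$. Put $s_j=0$ if test $j$ is not made, or if it causes an abort or a quit. Let $W_j$ be the set from which $t_j$ is drawn. Just before test $j$ we have $\nu(W_j)/|W_j|\le s_{j-1}$. For $j=1$ this holds because $|W_1|=\ell/2$. For $j>1$ it follows from (2), because $W_j$ lies to the left of $t_{j-1}$.

If the trial is still running after test $j$, then $\nu((t_j,\infty))\ge\nu(K)\ge1/2$, and so $s_j\le2\rho(t_j)$. Hence (4) gives

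$$Es_j\le2\gamma\,Es_{j-1}\le2^{-j}s_0.$$

By Markov's inequality, more than $j$ tests are made with probability at most $2^{-j}Q$, where $Q=4L/(\ell\theta_i)$. The expected number of tests in the check is therefore at most

$$\log_2Q+3=m_i\beta_{i-1}+m_i+5\le2M_i.$$

4\. *The right of $K$, and the return.* No tests are needed on this side. Let $a=\sup K$. When the check finishes, $K$ has mass at least $1/2$ and size at most $\ell$. Either $\nu((a,\infty))=0$, or (2) gives $h(a)\ge1/(2\ell)$. By (3), the mass to the right of $a+2(m_i+1)\ell$ is at most $e^{-m_i-1}\le\theta_i/2$.

Return the union of the intervals set aside, of $K$, and of $J\cap[a,a+2(m_i+1)\ell]$. This is an interval of size at most $(2m_i+4)\ell=2^{-\beta_i}L$, and the loss is at most $\theta_i$.

5\. *The cost.* A trial makes at most $m_ic_{i-1}+2M_i$ tests in conditional expectation. It is followed by another trial with conditional probability at most $m_i^{-2}$. Thus we may take

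$$\frac{c_i}{M_i}=\frac{c_{i-1}/M_{i-1}+2}{1-m_i^{-2}}.$$

Since $\prod_{i\ge1}(1-m_i^{-2})^{-1}<2$, this gives $c_i\le2(2i+1)M_i$. □

The next theorem says that restarts of any informed method are likely either to solve the problem or to concentrate the distribution of its minimum.

**Theorem 1.** Let the problem be log-concave. Assume that the search is open and that $P(T_\varepsilon^A>N\mid\mathcal G_0)\le\gamma^2$. For every integer $b\ge1$ there is a procedure that makes at most $C_1b\log^*b$ tests, where $C_1$ is an absolute constant, with the following property. With conditional probability at least $1/2$, at its end either the search is closed, or the least median $a$ of the current measure $\nu$ satisfies

$$\nu([a,a+2^{-b}R])\ge1/4. \tag{6}$$

*Proof.* 1. Put $b'=b+2$, and let $i$ be the largest index with $M_i\le4b'$. For $j\ge1$ we have $m_{j+1}/8\ge2^{m_j/8}$, so $i=O(\log^*b)$.

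Starting from $(I,R)$, make a chain of $r=\lceil4b'/M_i\rceil\le m_{i+1}$ calls of $\Pi_i$, and stop if one of them quits. If all of them return, the final interval has size at most $2^{-r\beta_i}R\le\ell$, where $\ell=2^{-b'}R$. Since $rM_i\le8b'$, the expected number of tests is at most $16(2i+1)b'$. Stop the chain if it would exceed four times this number. This happens with probability at most $1/4$.

2\. The total expected loss is at most $m_{i+1}\theta_i\le2^{-15}$. By (5), the probability that the mass cut off ever exceeds $1/8$ is at most $2^{-12}$.

The sequence $q_k(f^*)$ is a martingale for the filtration $\sigma(H_k,f^*)$, with mean at most $\gamma^2$. Hence the event $\mathcal D$ that $f^*$ is ever abandoned has probability at most $\gamma$. Since $\nu_k(D_k)\le P(\mathcal D\mid\mathcal G_k)$, the probability that $\nu_k(D_k)$ ever exceeds $1/8$ is at most $8\gamma$.

The three exceptional events have total probability below $1/2$. Outside them, the current interval of the chain has mass at least $3/4>\tau_i$ as long as the search is open. So either the search closes, or we end with a set $W$ for which $|W|\le\ell$ and $\nu(W)\ge3/4$.

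3\. In the latter case $\nu(W\cap(-\infty,a])\ge1/4$. If $\nu((a,\infty))=0$, then $\nu(\{a\})\ge1/2$ and (6) holds. Otherwise (2) gives $h(a)\ge1/(4\ell)$, and (3) gives $\nu((a+4\ell,\infty))\le1/(2e)$. Since $\nu([a,\infty))\ge1/2$ and $4\ell=2^{-b}R$, (6) follows. □

### 2.3. Methods that use finitely many digits of the minimum

We can now prove the main result.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let the problem be log-concave, let $\varepsilon\ge0$, and let the informed method $A$ use $b\ge1$ bits on a bounded interval $I$ with $P(f^*\in I)>0$. Then there is a blind method $A'$, consisting only of truncated runs of $A(t)$ for suitable targets $t$, such that

$$E[T^{A'}_\varepsilon\mid f^*\in I]\le C\,b\log^*b\;E[T^A_\varepsilon\mid f^*\in I].$$

*Proof.* 1. Condition throughout on $f^*\in I$. Write $T=T^A_\varepsilon$, and assume that $ET<\infty$.

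The method $A'$ works in phases. At the start of a phase it takes the least $N\in\{1,2,4,\dots\}$ for which $P(T>N\mid\mathcal G)\le\gamma^2$, where $\mathcal G$ is the current $\sigma$-field. It applies Theorem 1 with this $N$ and with $b+1$ in place of $b$, and obtains a median $a$. The interval $[a,a+2^{-b-1}R]$ meets at most two of the $2^b$ parts of $I$. The phase ends with one test for each of these parts. A phase therefore costs at most $\Lambda N$ steps, where

$$\Lambda=C_1(b+1)\log^*(b+1)+2.$$

By Theorem 1, with conditional probability at least $1/8$ the search is closed before the final tests or $f^*\in[a,a+2^{-b-1}R]$. In the second case one of the final tests repeats the first $N$ steps of $A(f^*)$, and it closes the search unless $T>N$. Thus each phase closes the search with conditional probability at least $1/8-\gamma^2\ge1/9$.

2\. For $j\ge1$, a phase with $N=2^j$ can start only when the martingale $P(T>2^{j-1}\mid\mathcal G_k)$ exceeds $\gamma^2$. The probability that this ever happens is at most $\gamma^{-2}P(T>2^{j-1})$. From the start of any phase, the expected number of phases until the search closes is at most 9. Hence

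$$ET^{A'}_\varepsilon\le9\Lambda\Big(1+\gamma^{-2}\sum_{j\ge1}2^jP(T>2^{j-1})\Big)\le9\Lambda\,(1+4\gamma^{-2}ET).$$

Since $T\ge1$, the theorem follows. □

**Corollary 1.** Consider a log-concave problem with $f^*\in I$ almost surely, and run Algorithm RI with $f^*$ rounded to $b$ bits on $I$ as its target. Without knowledge of $f^*$, restarts of the same algorithm reach the same accuracy with at most $Cb\log^*b$ times the expected number of iterations. The same holds for the compound selection rules $u(p(t,Y),-\underline F(Y))$ of Csendes (2001).

**Remark 1.** Nothing is assumed about the behaviour of $A(t)$ for a wrong target. It need not even converge. The accuracy $\varepsilon$ is the same on both sides, and it need not be related to the precision $2^{-b}R$ of the target.

**Remark 2.** Theorem 2 also transfers lower bounds. Suppose that $f^*\in I$ almost surely in a log-concave problem, and that every blind method needs $\Omega(\varepsilon^{-\alpha})$ steps on average. Then every method that uses $O(\log(1/\varepsilon))$ bits of $f^*$ needs $\varepsilon^{-\alpha+o(1)}$ steps.

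### 2.4. Methods that use the exact minimum

Theorem 1 does not require a rounded target. What needs to be replaced is the final pair of tests in the proof of Theorem 2. This can be done under either of the following assumptions.

**(P)** All observables are affine functions of one log-concave vector $\xi\in\mathbb R^d$, $d\ge1$. Put $\kappa(r)=d$.

**(G)** The observables are jointly Gaussian, and the small ball exponent

$$\phi(r)=-\ln P\Big(\sup_{i\in\mathcal U}|Z_i-EZ_i|\le r\Big)$$

is finite for all $r>0$. Put $\kappa(r)=1+\phi(r)$.

In both cases a sufficiently concentrated distribution of $f^*$ already reveals where to look. The proof uses two standard tools: dilation about the centroid, and the Gaussian shift inequality.

**Assertion 4.** Assume (P) or (G), and let $\pi=\pi_S$. Suppose that $\pi(a\le f^*\le a+\ell)\ge\alpha$, where $\ell,\alpha>0$. Put $K=\{f^*\ge a\}$ and $g=\inf_{i\in\mathcal U}E_\pi[Z_i-a\mid K]$. Then, for every $r>0$,

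$$g\le r+\kappa(r)\ell/\alpha.$$

*Proof.* 1. Assume (P). Under $\pi(\cdot\mid K)$, the vector $\xi$ has a log-concave density $\psi$, vanishing outside $K$, on an affine subspace of dimension $d'\le d$. Let $c$ be its mean. The function $u=f^*-a$ of the parameter is concave and nonnegative on $\{\psi>0\}$, and $u(c)=g$. If $d'=0$, then $g\le\ell$.

Otherwise let $0<s<1$. We have $u\ge sg$ on the set $sc+(1-s)\{\psi>0\}$, whose probability is

$$(1-s)^{d'}\int_{\psi>0}\psi(sc+(1-s)z)\,dz\ \ge\ (1-s)^{d'}\psi(c)^s\,E_\pi[\psi(\xi)^{-s}\mid K]\ \ge\ (1-s)^{d'}.$$

The last inequality is Jensen's inequality for the convex function $\psi^{-s}$. Thus $\pi(u<sg\mid K)\le ds$. If $g>\ell$, let $s$ decrease to $\ell/g$ to obtain $\alpha\le d\ell/g$. In every case $g\le d\ell/\alpha$.

2\. Assume (G), and let $U\subseteq\mathcal U$ be finite. Under $\pi$, write $(Z_i)_{i\in U}=m+\Gamma\zeta$, where $\Gamma$ is injective and $\zeta$ is standard normal. Let $W=\{z:\|\Gamma z\|_\infty\le r\}$.

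Before conditioning, the centred vector is distributed as $\Gamma\zeta$ plus an independent term. Adding such a term cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence $\pi(\zeta\in W)\ge e^{-\phi(r)}$.

Put $c=E_\pi[\zeta\mid K]$. By Jensen's inequality,

$$e^{\|c\|_2^2}\le E_\pi[e^{\langle c,\zeta\rangle}\mid K]\le e^{\|c\|_2^2/2}/\pi(K).$$

Together with the symmetry of $W$, this gives

$$\pi(\zeta\in c+W)=e^{-\|c\|_2^2/2}\,E_\pi[\mathbf 1_W(\zeta)\cosh\langle c,\zeta\rangle]\ge\pi(K)\,e^{-\phi(r)}.$$

If $\zeta\in c+W$, then $Z_i\ge a+g-r$ for all $i\in U$. Letting $U$ increase to $\mathcal U$, we obtain

$$\pi(f^*\ge a+g-r)\ge\pi(K)\,e^{-\phi(r)}.$$

On the other hand, $\pi(f^*>a+\ell)\le(1-\alpha)\pi(K)$. The log-concavity in Assertion 1 then gives $\pi(f^*\ge a+x)\le\pi(K)e^{-\alpha x/\ell}$ for $x>\ell$. So either $g-r\le\ell$ or $g-r\le\phi(r)\ell/\alpha$. □

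**Theorem 3.** Assume (P) or (G), and assume that any upper bound can be read in one step. Let $A$ be any informed method, and let $I$ be an interval of length $R$. Let $N\ge1$ be an integer, $\varepsilon>0$ and $0<\eta\le1/2$. Put

$$b=\left\lceil\log_2\Big(2+\frac{\kappa(\eta\varepsilon/64)\,R}{\eta^2\varepsilon}\Big)\right\rceil.$$

Then there is a blind method $A'$ such that, with an absolute constant $C$,

$$P\Big(T^{A'}_\varepsilon>CN\,b\log^*b\,\ln\frac1\eta\Big)\le C\,P(T^A_\varepsilon>N)+P(f^*\notin I)+\eta.$$

*Proof.* Put $r=\eta\varepsilon/64$ and $\ell=2^{-b-8}R$. The method makes at most $\lceil16\ln(2/\eta)\rceil$ phases of the following form.

(i) Give up if $P(T_\varepsilon^A>N\mid\mathcal G)>\gamma^2$.

(ii) Apply Theorem 1 with $b+8$ in place of $b$, and obtain a median $a$. Let $\pi$ be the conditional distribution given the history, and $O$ the event that the search is open. Give up if $\pi(O)<\eta/2$.

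(iii) With $K$ and $g$ as in Assertion 4, read an upper bound $Z_i$ for which $E_\pi[Z_i-a\mid K]\le g+r$, and add it to the history.

The probability of giving up in (i) while the search is open is at most $\gamma^{-2}P(T^A_\varepsilon>N)$, by Doob's inequality. The probability of giving up in (ii) while the search is open is at most $\eta/2$, as we see by conditioning on the history at that moment.

Suppose that (iii) is reached and that $\nu([a,a+\ell])\ge1/4$. Assertion 4 applies with $\alpha=\eta/8$, and gives

$$g+r\le2r+8\kappa(r)\ell/\eta\le\eta\varepsilon/16.$$

Since $Z_i\ge a$ on $K$, Markov's inequality yields $\pi(K,\ Z_i>a+\varepsilon)\le\eta/16\le\pi(O)/8$. Also $\pi(K\mid O)\ge1/4$. So, given $O$, with probability at least $1/8$ we have $Z_i\le a+\varepsilon\le f^*+\varepsilon$, and the search closes.

By Theorem 1, each phase therefore closes the search or gives up with conditional probability at least $1/16$. The probability that neither happens in any phase is at most $\eta/2$. Each phase takes $O(Nb\log^*b)$ steps, and the theorem follows. □

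**Remark 3.** Fix $I$ and $\eta$. Under (P) we have $b=O(\log(d/\varepsilon))$ as $\varepsilon\to0$. Under (G) we have $b=O(\log(1/\varepsilon))$ whenever $\phi(r)$ is bounded by a power of $1/r$ for small $r$. This includes the Wiener process and, more generally, Gaussian fields on a box that are Hölder continuous in mean square (see Li and Shao, 2001).

**Remark 4.** In the generality of Definition 2, some assumption beyond log-concavity is needed in Theorem 3. Let $U_1,U_2,\dots$ be independent and uniform on $[0,G]$, where $G\ge3$. Let the upper bounds be $Z_{ij}=U_i+2^{-j}(U_j-1)$, read one at a time, and take $\varepsilon=2$.

Almost surely $f^*=\inf_j2^{-j}(U_j-1)\in[-1/2,0)$. If $j_0$ is the first index with $U_{j_0}<1$, then $2^{-j_0}(1-U_{j_0})\le|f^*|\le2^{-j_0}$. An informed method can read $Z_{jj}$ for $j=\lfloor\log_2(1/|f^*|)\rfloor$ and then for decreasing $j$. It reaches $Z_{j_0j_0}<1$ in at most $1+1/\ln2$ steps on average. A blind method must find some $U_i<5/2$. It does so within $s$ steps with probability at most $5s/G$, and $G$ is arbitrary.

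## 3. Extremal test problems

The problems of this section are one-dimensional. They are designed to test the sharpness of Theorem 2, and their overestimation is chosen for that purpose.

The observables are the bounds of $F$ on the dyadic subintervals of $X$ and the values of $f$ at their midpoints. In one step a blind method may apply Step 3 of the algorithm to any dyadic subinterval, whether or not it is on a list. We take $I=(-1,0]$ and $\varepsilon=2^{-b}$. The informed method is RI($t$), where $t$ is $f^*$ rounded up to a multiple of $2^{-b}$.

**Theorem 4.** For every $b\ge5$ there are two random problems, with piecewise linear objective functions, isotone inclusion functions having the zero convergence property, and $f^*\in I$, such that the following hold.

1. The first problem is log-concave. Algorithm RI has $ET_\varepsilon\le10b$, while every blind method has $ET_\varepsilon\ge b^2/700$.
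2. On the second problem, which is not log-concave, Algorithm RI has $T_\varepsilon=b$, while every blind method has $ET_\varepsilon\ge2^b/8$.

*Proof.* Both problems have the following form. Let $K$ be a power of two and $X=[0,K]$. The interval $[k-1,k]$ is *cell $k$*, and an interval of width greater than 1 is called *wide*. Take constants

$$l_1\le\dots\le l_K,\qquad u_1\ge\dots\ge u_K\ge B,$$

and random values $\zeta_k\in[l_k,B)$. Let $f$ equal $B$ at the integers and $\zeta_k$ at $k-1/2$, and let it be linear in between.

If $Y$ is wide, put $F(Y)=[l_k,u_k]$, where $k$ is the first cell whose interior meets $Y$. Otherwise let $F(Y)$ be the exact range of $f$ on $Y$. This is an isotone inclusion function with the zero convergence property. All observables are affine in $\zeta$, and one step involves at most two of the $\zeta_k$.

1\. Let $G\ge4$ be the power of two with $b/2\le G\le b-1$, and let $K=G^2$. Divide the cells into $G$ consecutive groups of $G$ cells. Let $U_1,\dots,U_{K-1}$ be independent and uniform on $[0,K]$, and let $U_K=0$. Put $B=K$ and, for a cell $k$ in group $j$,

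$$\zeta_k=2^{-j}(U_k-1),\qquad l_k=-2^{1-j},\qquad u_k=l_k+8^{G-j}(K+1).$$

The problem is log-concave, and $-1/2\le f^*\le-2^{-G}$. In particular $f^*\le t\le f^*/2$.

*The cost of Algorithm RI.* Let the optimal cell $k^*$ lie in group $j^*$. A wide box that starts in group $j$ has the index

$$p_j=c\,4^j\,(1-2^{j-1}|t|),$$

where $c>0$ does not depend on $j$. For $j\le j^*$ the last factor lies in $[1/2,1]$. Hence $0<p_1<\dots<p_{j^*}$.

Until the accuracy $\varepsilon$ is reached, every single cell on the list has $\zeta_k>f^*+\varepsilon\ge t$, and so has a negative index. During this time the optimal cell lies in a wide box $Y$ on the list, whose index is positive.

Consider a selected box $Y'\ne Y$. It is wide, and its index is at least that of $Y$. If $Y'$ lies to the right of $Y$, it starts in a group $j\ge j^*$. If it lies to the left, it must start in the same group as $Y$. The dyadic box $Y$ is then narrower than a group, so this group is $j^*$.

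Positivity of the index requires $2^{1-j}>|t|\ge|f^*|/2$. This leaves at most $3+\Delta$ groups in which $Y'$ can start, where $\Delta=-\log_2(1-U_{k^*})$. Moreover,

$$E\Delta\le\sum_{k<K}E\big[-\log_2(1-U_k);\ U_k<1\big]\le1/\ln2<3/2.$$

At most $2G$ wide dyadic boxes start in any one group, and $\log_2K\le G$ wide dyadic boxes contain the optimal cell. Therefore $ET_\varepsilon\le G+2G\cdot9/2\le10b$.

*The cost of a blind method.* Let $\mathcal E$ be the event that exactly one $k<K$ has $U_k<1$, and that this $k$ satisfies $k\le K/2$ and $U_k\le1/2$. Then

$$P(\mathcal E)=\tfrac14(1-1/K)^{K-2}\ge1/(4e).$$

On $\mathcal E$ we have $f^*\le-2^{1-G}$. Hence only the exceptional cell can give an upper bound within $\varepsilon$ of $f^*$.

Given $\mathcal E$, the problem can be generated as follows. Draw $U_1,\dots,U_{K-1}$ uniformly from $[1,K]$. Then replace one of the first $K/2$ entries, chosen uniformly and independently, by a uniform value in $[0,1/2]$. Until it touches that entry, a blind method behaves as it would on the unmodified table. Within $K/8$ steps it touches the entry with probability at most $1/2$. Thus

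$$ET_\varepsilon\ge K/(64e)\ge b^2/700.$$

2\. Let $K=2^b$ and $B=2$, and let $k^*$ be uniform on $\{1,\dots,K\}$. Put $\zeta_{k^*}=-1+k^*/K$, and $\zeta_k=1$ for the other cells. Put

$$l_k=-1+(k-1)/K,\qquad u_k=l_k+3^{K-k+1}.$$

Here $t=f^*$. A wide box that starts at cell $k$ has the index $(k^*-k+1)3^{k-K-1}/K$. This is positive and strictly increasing for $k\le k^*$, and nonpositive for $k>k^*$. The nonoptimal single cells have negative indices. So Algorithm RI always selects the box containing cell $k^*$, and it reads $f^*$ in step $b$.

A blind method receives answers that do not depend on $k^*$ until it touches that cell. Within $K/4$ steps this happens with probability at most $1/2$. Hence $ET_\varepsilon\ge K/8$. □

## 4. Summary and conclusions

On log-concave random problems, the largest factor by which $b$ binary digits of the global minimum can reduce the expected cost of reaching a given accuracy lies between constant multiples of $b$ and $b\log^*b$. The upper bound holds for every selection rule and in every dimension. The lower bound is attained by the RejectIndex rule. Without log-concavity the same rule can gain almost the trivial maximum $2^b$.

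For problems with $d$ parameters, the exact minimum is worth no more than $O(\log(d/\varepsilon))$ digits, in the probabilistic sense of Theorem 3. For Gaussian problems with a polynomial small ball exponent, the corresponding number is $O(\log(1/\varepsilon))$.

A good prior estimate of $f^*$ is therefore not indispensable in this setting, since the unsuccessful runs of the algorithm supply enough information to replace it. The result concerns the number of evaluations. The constants are large, the choice of targets requires conditional distributions that may be expensive to compute, and the blind method does not certify the point it finds. It remains open whether the factor $\log^*b$ can be removed, and for which classes of problems the targets can be computed efficiently.
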